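# Limits of Approximating Marginals Using Submodular Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Discrete Marginals* technique of Korč, Kolmogorov and Lampert reads approximate marginals of a binary model off the minimizer of a Bethe or learned objective. Graph cuts apply when this objective is pairwise and submodular, and we ask how accurate a submodular objective can be. We allow any number of labels, terms of any order, and full knowledge of the graph and its couplings. We require that each field enter only through the label of its own node.

We construct attractive models, on graphs of treewidth two and on strongly coupled square lattices, where every such objective misses some marginal by almost 1/2. This is the error of a constant prediction. If $c$ labels are averaged at each node, the optimal worst-case error is exactly $1/(2c)$. With one label per node, arbitrary accuracy for all attractive couplings is possible if and only if the graph has no cycle longer than three. On lattices with any fixed attractive coupling and i.i.d. fields of full support, the expected mean error stays above a positive constant. Finally, for pairwise objectives that mix submodular and supermodular terms and use features of a fixed radius, we prove worst-case lower bounds approaching 1/2 for exact minimization and 1/4 for LP decoding.

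## 1. Introduction

We study marginal inference for the distribution $p(\boldsymbol x)\propto\exp\{-E(\boldsymbol x)\}$ on $\{0,1\}^n$ with energy

$$E(\boldsymbol x)=\sum_{i\in\mathcal V}\eta_i x_i-\sum_{(i,j)\in\mathcal E}J_{ij}x_ix_j. \tag{1}$$

Here $\mathcal G=(\mathcal V,\mathcal E)$ is a graph with $n$ nodes. We call $M=(\mathcal G,J)$ the *model*, $J_{ij}$ the *couplings* and $\boldsymbol\eta=(\eta_i)$ the *fields*. All models in this paper are *attractive*, i.e. $J_{ij}\ge0$. The task is to approximate $p_i(\boldsymbol\eta)=p(x_i=1)$.

Korč et al. (2012) proposed to do this by minimizing

$$f(\boldsymbol\alpha)=\sum_{i\in\mathcal V}f_i(\alpha_i)+\sum_{(i,j)\in\mathcal E}f_{ij}(\alpha_i,\alpha_j) \tag{2}$$

over $\boldsymbol\alpha\in D^n$, where $D\subset[0,1]$ is finite. Their approach has two attractions:

- With terms taken from the Bethe free energy, $f$ is submodular for attractive models, so one graph cut minimizes it.
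- With terms learned from data, $f$ can be more accurate than the Bethe approximation.

They suggested combining the two by learning a function suitable for graph cuts, with finer label sets and with features that describe the graph. We determine how far this combination can go.

The obstacle is simple to describe. Suppose that we change some of the fields, and that the label of every affected node goes up. Then no other label in the least minimizer of a submodular function goes down. True marginals obey no such rule, because a node responds to the correlations among its neighbors as well as to their marginals. We show that the discrepancy can be total: the marginals of all affected nodes can rise from almost 0 to almost 1, while the marginal of another node falls from almost 1 to almost 0.

This gives lower bounds that do not depend on the number of labels, the amount of training data or the learning algorithm. They need no complexity assumption, and the main example has treewidth two, so its exact marginals are easy to compute. The bounds near 1/2 and 1/4 concern the largest error over the nodes. For the mean error we obtain a positive constant, which may be small.

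Section 2 collects background and earlier work. Section 3 states the results, whose proofs are in the appendices. Section 4 relates them to the experiments of Korč et al., and section 5 lists open questions.

## 2. Background

### 2.1. Free energies

Let $H$ denote entropy. The *exact free energy* of a model, as a function of the unary marginals, is

$$\Gamma(\boldsymbol\alpha)=\min_{\mu}\Big\{-\mathbb E_\mu\sum_{(i,j)}J_{ij}x_ix_j-H(\mu)\Big\}, \tag{3}$$

where $\mu$ ranges over distributions on $\{0,1\}^n$ with marginals $\boldsymbol\alpha$. Let $C(\boldsymbol\eta)$ be the covariance matrix of $\boldsymbol x$. We use the following standard facts (Wainwright & Jordan, 2008).

- The function $\Gamma$ is convex and continuous on $[0,1]^n$, and $\boldsymbol p(\boldsymbol\eta)$ is the unique minimizer of $\Gamma(\boldsymbol\alpha)+\langle\boldsymbol\eta,\boldsymbol\alpha\rangle$.
- The map $\boldsymbol\eta\mapsto\boldsymbol p(\boldsymbol\eta)$ is a smooth bijection from $\mathbb R^n$ to $(0,1)^n$ with Jacobian $-C(\boldsymbol\eta)$.
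- The Hessian of $\Gamma$ at $\boldsymbol p(\boldsymbol\eta)$ is $C(\boldsymbol\eta)^{-1}$.

In attractive models all entries of $C$ are nonnegative (Fortuin et al., 1971).

The Bethe free energy is an approximation to $\Gamma(\boldsymbol\alpha)+\langle\boldsymbol\eta,\boldsymbol\alpha\rangle$ of the form (2) (Welling & Teh, 2001). Its submodularity for attractive models (Korč et al., 2012; Weller & Jebara, 2013) leads to a fully polynomial approximation scheme for its minimum value (Weller & Jebara, 2014). For fields of a consistent sign in the $\pm1$ parameterization, suitably initialized belief propagation also reaches this value (Koehler, 2019).

### 2.2. {Sub,super}modular functions

A function $g$ on $D^m$ is *submodular* if $g(\boldsymbol a\wedge\boldsymbol a')+g(\boldsymbol a\vee\boldsymbol a')\le g(\boldsymbol a)+g(\boldsymbol a')$, and *supermodular* if $-g$ is submodular. The order on $D$ is always the numerical one. A submodular function has a least minimizer, and minimizing out some of its variables leaves a submodular function (Topkis, 1978). A smooth function on an open box is submodular exactly when its mixed second derivatives are nonpositive.

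A submodular function of the form (2) can be minimized by a graph cut (Ishikawa, 2003; Schlesinger & Flach, 2006). Following Korč et al., we call (2) *{sub,super}modular* if each pairwise term is submodular or supermodular.

### 2.3. LP decoding

The relaxation LP-1 minimizes the expected value of the terms of (2) over node distributions $\tau_i$ on $D$ and edge distributions $\tau_{ij}$ with marginals $\tau_i,\tau_j$. *LP decoding* reports $\alpha_i=\sum_{d\in D}d\,\tau_i(d)$. For {sub,super}modular functions LP-1 coincides with a relaxation, LP-2, that is solvable by maximum flow (Kohli et al., 2008).

### 2.4. Known limitations

The closest earlier negative results keep the Bethe entropy fixed. Heinemann and Globerson (2011) and Pitkow et al. (2011) showed that some marginals cannot be produced by Bethe minimization or belief propagation, however the potentials are adjusted. Weller et al. (2014) analyzed the sources of the Bethe error. We are not aware of earlier lower bounds in which the entropy surrogate itself may be learned.

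The signs of inverse covariance matrices under total positivity were studied by Karlin and Rinott (1983) and Lauritzen et al. (2021). Their zero patterns were studied by Loh and Wainwright (2013). We claim no novelty for the fact that positive off-diagonal entries can occur, or for the three-variable inequality in Appendix B.

## 3. Limits of Discrete Marginals

### 3.1. Submodular schemes

We prove our bounds for a class much larger than (2).

**Definition 1.** *A* submodular scheme of width $c$ *for a model $M$ consists of a finite set $D\subset[0,1]$ and an objective*

$$f(\boldsymbol a;\boldsymbol\eta)=g(\boldsymbol a)+\sum_{i\in\mathcal V}f_i(\boldsymbol a_i;\eta_i),\qquad \boldsymbol a_i=(a_{i1},\dots,a_{ic})\in D^c, \tag{4}$$

*where $g$ and all $f_i(\cdot\,;\eta_i)$ are submodular. The prediction $\alpha_i(\boldsymbol\eta)$ is the average of the coordinates of $\boldsymbol a_i$ in the least minimizer of (4). The best achievable error is*

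$$\varepsilon_c(M)=\inf_{\text{schemes}}\ \sup_{\boldsymbol\eta}\ \max_i\,|\alpha_i(\boldsymbol\eta)-p_i(\boldsymbol\eta)|.$$

The set $D$ and all the terms may depend on $M$ in any way. The function $g$ need not be pairwise or respect the graph, and it may arise by minimizing out auxiliary variables. For $c=1$ the terms $f_i$ are unrestricted.

Width one includes the discretized Bethe free energy and the discretized mean-field free energy. It also includes every learned objective of Korč et al. whose pairwise tables are submodular. Larger widths include averages of several minimizers, as in perturb-and-MAP (Papandreou & Yuille, 2011). The lower bounds remain true if a scheme is charged for its worst minimizer instead of its least one.

Our tool is the following instance of the exchange argument of Topkis (1978).

**Lemma 2.** *Let $\boldsymbol a,\boldsymbol a'$ be the least minimizers of (4) for fields $\boldsymbol\eta,\boldsymbol\eta'$. If $\boldsymbol a_i\le\boldsymbol a'_i$ for every $i$ with $\eta_i\ne\eta_i'$, then $\boldsymbol a\le\boldsymbol a'$.*

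*Proof.* We have

$$f(\boldsymbol a\wedge\boldsymbol a';\boldsymbol\eta)+f(\boldsymbol a\vee\boldsymbol a';\boldsymbol\eta')\le f(\boldsymbol a;\boldsymbol\eta)+f(\boldsymbol a';\boldsymbol\eta').$$

Indeed, the terms $f_i$ with $\eta_i\ne\eta_i'$ contribute equally to both sides, and the remaining terms are submodular and common to both objectives. Since $\boldsymbol a'$ is optimal for $\boldsymbol\eta'$, the point $\boldsymbol a\wedge\boldsymbol a'$ is optimal for $\boldsymbol\eta$. Hence $\boldsymbol a\le\boldsymbol a\wedge\boldsymbol a'\le\boldsymbol a'$. □

### 3.2. The worst-case error

**Theorem 3.** *(a) Every attractive model has $\varepsilon_c(M)\le\frac1{2c}$.*

*(b) For every $\delta\in(0,\frac14)$ there is an attractive model with $\varepsilon_c(M)\ge\frac1{2c}-\delta$ for all $c\ge1$. It can be chosen*

1. *on a planar graph of treewidth two with $O(\delta^{-2}\log^2(1/\delta))$ nodes, with all couplings equal;*
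2. *on any sufficiently large square lattice, with all couplings equal;*
3. *on any graph of sufficiently large treewidth, with couplings in $\{0,J\}$.*

*The value of the coupling depends on $\delta$ and on the graph. The same two field vectors defeat all schemes.*

A proof is given in Appendix A. For $c=1$, the theorem says that no submodular objective has a better worst-case guarantee than reporting 1/2 at every node. The scheme in part (a) has exponential size and serves only to show that $1/(2c)$ is the right value.

The example consists of groups of variables, and an output node detects whether some group is entirely on. This is the tribes function of Ben-Or and Linial (1985). Under the first field vector each group is rarely on, but its members switch on together. Under the second, each variable is almost always on, but the members are nearly independent and no group is complete.

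Strong coupling is necessary on the lattice. With coupling $J$, the log-odds of $x_i$ lie between $-\eta_i$ and $-\eta_i+4J$. So unary terms alone achieve an error arbitrarily close to $\frac12\tanh J$.

### 3.3. When the error vanishes

**Theorem 4.** *Let $M$ be an attractive model.*

*(a) $\varepsilon_1(M)=0$ if and only if the exact free energy $\Gamma$ is submodular.*

*(b) If $\mathcal G$ has no cycle of length at least four, then $\varepsilon_1(M)=0$.*

*(c) If $\mathcal G$ has a chordless cycle of length at least four whose couplings are positive, then $\varepsilon_1(M)>0$.*

A proof is given in Appendix B. By part (a), whenever some learned submodular objective is arbitrarily accurate, the discretized exact free energy already is one.

Edges with zero coupling can be erased without changing $\varepsilon_1$. So parts (b) and (c) give a dichotomy: *a graph has $\varepsilon_1=0$ for all attractive couplings if and only if it has no cycle longer than three.* The submodularity of the Bethe free energy thus extends to the exact free energy on triangles, using terms of order three, and it fails on a four-cycle.

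### 3.4. The mean error on lattices

The obstruction persists at every temperature, for random inputs and for the mean $\ell_1$ error.

**Theorem 5.** *Fix $J>0$ and a distribution $\nu$ on $\mathbb R$ that gives positive mass to every open interval. There is $\gamma=\gamma(J,\nu)>0$ with the following property. Take any square lattice of side at least two, with all couplings equal to $J$ and with fields drawn independently from $\nu$. Then every submodular scheme of width one, with terms measurable in the fields, satisfies*

$$\mathbb E\Big[\frac1n\sum_{i\in\mathcal V}|\alpha_i(\boldsymbol\eta)-p_i(\boldsymbol\eta)|\Big]\ge\gamma .$$

A proof is given in Appendix C. Gaussian fields are one example.

### 3.5. {Sub,super}modular schemes

We now return to the pairwise form (2). We allow supermodular terms, and we allow each term to see the fields around it.

**Definition 6.** *A* local scheme of radius $r$ *for $M$ consists of a finite set $D\subset[0,1]$ and, for each $\boldsymbol\eta$, a {sub,super}modular function (2) on $D^n$. Each term may depend arbitrarily on $M$, on its own position, and on the fields within distance $r$ of its nodes. The* worst-case error *is the supremum of $|\alpha_i-p_i(\boldsymbol\eta)|$ over all fields, all nodes and all optimal solutions.*

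**Theorem 7.** *For every $\delta\in(0,\frac14)$ and $r\ge0$ there is an attractive model with equal couplings, on a planar graph of treewidth two, for which every local scheme of radius $r$ has worst-case error*

*(a) at least $\frac12-\delta$ under exact minimization;*

*(b) at least $\frac14-\delta$ under LP decoding.*

A proof is given in Appendix D. Part (a) holds although exact minimization of {sub,super}modular functions is NP-hard in general. Part (b) covers the case in which a maximum flow solves the relaxation.

## 4. Comparison with the Empirical Results

Korč et al. used up to eight labels and observed that the error of their learned objective fell as labels were added. Our results do not contradict this observation. Their pairwise tables were not constrained to be {sub,super}modular, and their fields were drawn from a bounded interval.

Our results apply to the next step they proposed, which is to move to LP-2 and graph cuts. If the learned tables are submodular, then theorems 3 and 5 give error floors that finer label sets and graph features cannot remove. If they are {sub,super}modular, theorem 7 gives a worst-case floor, even when features of nearby fields are added. None of the bounds assumes that terms are shared between nodes or between graphs. Retraining for each model therefore does not help.

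## 5. Conclusions and future work

A submodular objective in which each field enters through one label at its own node cannot improve on a constant prediction in the worst case. It is arbitrarily accurate only if the exact free energy is itself submodular. Averaging $c$ labels per node lowers the optimal worst-case error to exactly $1/(2c)$.

Three questions remain open here. We have not determined the optimal worst-case *mean* error, and the constant in theorem 5 comes from rare local events. We do not know whether 1/4 in theorem 7(b) is tight. Finally, our arguments give no bound for LP decoding with arbitrary pairwise tables.

## Appendix A: Proof of theorem 3

**Constrained models.** Give every edge one of the constraints $x_i\le x_j$, $x_i\ge x_j$ or $x_i=x_j$. Pin some nodes to 0 or 1, and give each node an *activity* $\lambda_i>0$. A feasible labeling has weight $\prod_i\lambda_i^{x_i}$.

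Let $P(\boldsymbol x)$ be the sum of

- $x_i(1-x_j)$ for each constraint $x_i\le x_j$;
- $\frac12(x_i-x_j)^2$ for each equality;
- $|x_i-v|$ for each node $i$ pinned to $v$.

Then $P\ge0$, with equality exactly on feasible labelings. Up to a constant, the energy $J\,P(\boldsymbol x)-\sum_ix_i\log\lambda_i$ has the form (1) with all couplings equal to $J$. If a feasible labeling exists, its marginals converge to those of the constrained model as $J\to\infty$. The field at a node depends only on $J$, its activity, its pin and the constraints on its edges.

**The graph $\mathcal H_r$.** There is one output node $z$, and there are $T$ groups. Group $s$ has two nodes $w_s,y_s$ and $k$ disjoint paths indexed by $(s,l)$, $1\le l\le k$. Path $(s,l)$ has $r+1$ edges, and its ends are called $b_{sl}$ and $u_{sl}$. The remaining edges are $(z,w_s)$, $(w_s,b_{sl})$ and $(u_{sl},y_s)$. Each group consists of parallel paths between $w_s$ and $y_s$, so $\mathcal H_r$ is planar and has treewidth two.

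The next lemma is needed with $N=\varnothing$ here, and with general $N$ in Appendix D.

**Lemma 8.** *Let $\delta\in(0,\frac14)$ and $r\ge0$. There are $T,k=O(\delta^{-1}\log(1/\delta))$ and $J>0$ such that the following holds on $\mathcal H_r$ with all couplings equal to $J$. For every set $N$ of paths there are fields $\boldsymbol\eta,\boldsymbol\eta'$ such that:*

1. *at nodes other than the $u_{sl}$ and $y_s$, the two fields agree and do not depend on $N$;*
2. *$p_v(\boldsymbol\eta)\le\delta$ and $p_v(\boldsymbol\eta')\ge1-\delta$ if $v$ is some $y_s$ or lies on a path outside $N$;*
3. *$p_v(\boldsymbol\eta)\ge1-\delta$ and $p_v(\boldsymbol\eta')\le\delta$ if $v=z$ or $v$ lies on a path in $N$.*

*Proof.* Put $\gamma=\delta/2$. Take the least $T$ with $(1+\gamma/8)^T\ge e/\gamma^2$, and the least $k\ge2$ with $(1+\gamma/2)^k\ge T$. We give two constrained models that satisfy 2 and 3 with $\gamma$ in place of $\delta$. They differ, and depend on $N$, only at the nodes $u_{sl},y_s$ and on the edges between them. Since there are finitely many sets $N$, one large $J$ then proves the lemma.

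We identify nodes with their variables. In both models, impose $w_s\le z$, $w_s\le b_{sl}$, and equality along each path. For a path outside $N$, impose $u_{sl}\le y_s$. For a path in $N$:

- in the first model, pin $u_{sl}$ to 1 and impose $y_s\le u_{sl}$;
- in the second model, pin $u_{sl}$ to 0 and impose $u_{sl}\le y_s$.

The claims about paths in $N$ are then immediate.

Let $k_s$ be the number of paths of group $s$ outside $N$. Give activity $\gamma/e$ to $z$, activity $\lambda$ to each unpinned $u_{sl}$, and activity $\kappa(1+\lambda)^{-k_s}$ to $y_s$. All other activities are 1. The parameters are

$$(\lambda,\kappa)=(k,\ \gamma/2)\ \text{ in the first model},\qquad(\lambda,\kappa)=(2/\gamma,\ 2/\gamma)\ \text{ in the second}.$$

Within group $s$, the labelings with $w_s=0,\ y_s=0$ have total weight 1. Those with $w_s=0,\ y_s=1$ have total weight $\kappa$. Let $\rho_s$ be the total weight of the labelings with $w_s=1$, divided by $1+\kappa$. Since $z=0$ forces all $w_s=0$, while $z=1$ imposes nothing,

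$$\frac{p(z=1)}{p(z=0)}=\frac\gamma e\prod_{s=1}^T(1+\rho_s). \tag{5}$$

*First model.* The labeling of group $s$ with $w_s=y_s=1$ has weight $\kappa\big(\frac k{k+1}\big)^{k_s}$, which lies in $[\kappa/e,\kappa]$. Thus $\rho_s\ge\kappa/(e(1+\kappa))\ge\gamma/8$. The odds (5) are then at least $1/\gamma$, so $p(z=1)\ge1-\gamma$.

Given either value of $z$, the labelings with $y_s=1$ have weight at most $2\kappa$, and those with $y_s=0$ have weight at least 1. Hence $p(y_s=1)\le\gamma$. The same bound holds on paths outside $N$, because there $u_{sl}\le y_s$.

*Second model.* If $k_s<k$, then $w_s=1$ is infeasible and $\rho_s=0$. If $k_s=k$, then $w_s=1$ forces the whole group to 1, and

$$\rho_s\le\Big(\frac\lambda{1+\lambda}\Big)^k=(1+\gamma/2)^{-k}\le\frac1T .$$

So the odds (5) are at most $\gamma$, and $p(z=1)\le\gamma$.

Given $w_s=0$, we have $y_s=0$ with probability $1/(1+\kappa)\le\gamma/2$. Given also $y_s=1$, an unpinned $u_{sl}$ is 0 with probability $1/(1+\lambda)\le\gamma/2$. Given $w_s=1$, these variables are all 1. Hence $y_s$ and all paths outside $N$ have marginals at least $1-\gamma$. □

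**Proof of part (b).** Apply lemma 8 with $r=0$ and $N=\varnothing$. Suppose that a scheme of width $c$ has error below $\frac1{2c}-\delta$ at all nodes, for both $\boldsymbol\eta$ and $\boldsymbol\eta'$. Let $\boldsymbol a,\boldsymbol a'$ be its least minimizers.

If $\eta_i\ne\eta_i'$, then $\alpha_i(\boldsymbol\eta)<\frac1{2c}$. Labels are nonnegative, so every coordinate of $\boldsymbol a_i$ is below $\frac12$. Symmetrically, every coordinate of $\boldsymbol a_i'$ is above $\frac12$. Lemma 2 now gives $\alpha_z(\boldsymbol\eta)\le\alpha_z(\boldsymbol\eta')$. But accuracy at $z$ requires $\alpha_z(\boldsymbol\eta)>\frac12>\alpha_z(\boldsymbol\eta')$. This contradiction proves case 1.

For case 3 we use that a given planar graph is a minor of every graph of sufficiently large treewidth (Robertson & Seymour, 1986). So we may choose disjoint connected *branch sets*, one for each node of $\mathcal H_0$, and one connecting edge for each edge of $\mathcal H_0$. Impose equalities inside the branch sets, and the constraints of $\mathcal H_0$ on the connecting edges. Give all other edges coupling 0.

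Put the activity of each node of $\mathcal H_0$ on one representative of its branch set, and give all other nodes activity 1. The representatives then have the joint distribution of the constrained model on $\mathcal H_0$. As $N=\varnothing$, the two models have the same constraints, so their fields differ only at the representatives of the $u_{sl}$ and $y_s$. For large $J$ the argument above applies.

For case 2, take such a minor in a square lattice and subdivide every lattice edge once. The subdivided lattice is an induced subgraph of every sufficiently large lattice. Add to each branch set the subdividing nodes of its own edges. Add the subdividing node of each connecting edge to one of the two sets that it joins. Two branch sets are now adjacent only if the corresponding nodes of $\mathcal H_0$ are.

Pin all remaining nodes to 0. On each remaining edge, choose a pinned end $i$ and impose $x_i\le x_j$, which holds automatically. Every edge now carries a constraint, so all couplings equal $J$, and we conclude as before. □

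**Proof of part (a).** Fix $\gamma\in(0,\frac12)$ and let $W=\sum J_{ij}$. We have

$$|\partial p_i/\partial\eta_j|=|C_{ij}|\le p_j(1-p_j)\le\min\{1,e^{W-|\eta_j|}\}.$$

This bound is integrable in $\eta_j$. So there are a finite set $\Lambda\subset\mathbb R$ and a rounding map $\eta\mapsto\bar\eta\in\Lambda$ such that rounding all fields changes each marginal by at most $\gamma$.

Choose a strictly decreasing map $\phi:\Lambda\to[\frac12-\gamma,\frac12+\gamma]$. Let $D$ consist of $\phi(\Lambda)$ and a grid of spacing at most $\gamma$ that contains 0 and 1. For $\boldsymbol\xi\in\phi(\Lambda)^n$, let $Y_i(\boldsymbol\xi)$ be the largest label not exceeding $p_i(\phi^{-1}(\boldsymbol\xi))$. Since $C\ge0$ entrywise, $Y_i$ is nondecreasing. With $[\cdot]$ denoting an indicator, define

$$g(\boldsymbol a)=\sum_{i}\sum_{l=2}^c\ \sum_{d\in D\setminus\{0\}}[a_{il}\ge d]\Big(\frac12-\sum_{\boldsymbol\xi:\,Y_i(\boldsymbol\xi)\ge d}\ \prod_j[a_{j1}\ge\xi_j]\Big).$$

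A product of threshold indicators is supermodular, so $g$ is submodular. Let $f_i(\boldsymbol a_i;\eta_i)=L\cdot[a_{i1}\ne\phi(\bar\eta_i)]$, where $L>\max g-\min g$.

Every minimizer has first coordinates $\xi^*_i=\phi(\bar\eta_i)$. By monotonicity of $Y_i$, the coefficient of $[a_{il}\ge d]$ is then negative if $d\le Y_i(\boldsymbol\xi^*)$, and positive otherwise. So $a_{il}=Y_i(\boldsymbol\xi^*)$ for $l\ge2$. The first coordinate is within $\frac12+\gamma$ of $p_i(\boldsymbol\eta)$, and the others are within $2\gamma$. The error of the average is at most $\frac1{2c}+2\gamma$, and $\gamma$ was arbitrary. □

## Appendix B: Proof of theorem 4

Say that fields $\boldsymbol\eta,\boldsymbol\eta'$ form a *reversal on $Q\subseteq\mathcal V$ at $w\in Q$ with margin $m>0$* if they agree outside $Q\setminus\{w\}$ and

$$p_w(\boldsymbol\eta)-p_w(\boldsymbol\eta')\ge m,\qquad p_i(\boldsymbol\eta')-p_i(\boldsymbol\eta)\ge m\quad\text{for all }i\in Q\setminus\{w\}.$$

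In that case every scheme of width one satisfies

$$|\alpha_i(\boldsymbol\eta)-p_i(\boldsymbol\eta)|+|\alpha_i(\boldsymbol\eta')-p_i(\boldsymbol\eta')|\ge m\quad\text{for some }i\in Q. \tag{6}$$

Otherwise the predictions would rise on $Q\setminus\{w\}$ and strictly fall at $w$, contradicting lemma 2. In particular $\varepsilon_1(M)\ge m/2$.

**Lemma 9.** *Let $B$ be the inverse of the covariance matrix of $(x_i)_{i\in Q}$ at some $\boldsymbol\eta$. If $B_{wy}>0$ for two distinct nodes $w,y\in Q$, then there is a reversal on $Q$ at $w$.*

*Proof.* Define $\boldsymbol v\in\mathbb R^Q$ by setting $v_y=1$, giving the other coordinates outside $w$ a small positive value, and choosing $v_w$ so that $(B\boldsymbol v)_w=0$. Since $B_{ww}>0$ and $B_{wy}>0$, we get $v_w<0$.

Obtain $\boldsymbol\eta'$ by subtracting $tB\boldsymbol v$ from the fields on $Q$. The field at $w$ is unchanged, and the marginals on $Q$ change by $t\boldsymbol v+O(t^2)$. Any small enough $t>0$ gives a reversal. □

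**Proof of part (a).** Suppose that $\Gamma$ is not submodular. By continuity it is not submodular on $(0,1)^n$, so some $C(\boldsymbol\eta)^{-1}$ has a positive off-diagonal entry. Lemma 9 with $Q=\mathcal V$ gives $\varepsilon_1(M)>0$.

Conversely, suppose that $\Gamma$ is submodular. Use the scheme that minimizes $F(\boldsymbol\alpha)=\Gamma(\boldsymbol\alpha)+\langle\boldsymbol\eta,\boldsymbol\alpha\rangle$ over $D^n$, where $D=\{0,\frac1K,\dots,1\}$. Round each $p_i$ to a neighboring label, in a direction that does not increase $\eta_i\alpha_i$. This shows that the minimizer $\boldsymbol\alpha$ satisfies $F(\boldsymbol\alpha)-F(\boldsymbol p)\le\omega(1/K)$, where $\omega$ is the modulus of continuity of $\Gamma$ in the maximum norm.

The eigenvalues of $C$ are at most $\operatorname{tr}C\le n/4$, so the Hessian of $\Gamma$ is at least $\frac4nI$. Hence $\frac2n\|\boldsymbol\alpha-\boldsymbol p\|_2^2\le\omega(1/K)$. This tends to 0 as $K\to\infty$, uniformly in $\boldsymbol\eta$. □

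**Proof of part (b).** A 2-connected graph with at least four nodes contains a cycle of length at least four. So every block of $\mathcal G$ with an edge is a single edge or a triangle.

The blocks are joined in a forest-like way at single nodes. Therefore any block distributions $\mu_S$ that agree on the node marginals can be glued together. The largest entropy of a gluing is $\sum_SH(\mu_S)-\sum_i(n_i-1)H(\alpha_i)$, where $n_i$ counts the blocks containing $i$ and $H(\alpha_i)$ is the binary entropy. Consequently

$$\Gamma(\boldsymbol\alpha)=\sum_S\Gamma_S(\boldsymbol\alpha_S)+\sum_i(n_i-1)H(\alpha_i),$$

where $\Gamma_S$ is the exact free energy of block $S$. By part (a), it remains to check that the inverse covariance matrix of a block has nonpositive off-diagonal entries.

For an edge, $(C^{-1})_{12}=-C_{12}/\det C\le0$. For a triangle,

$$(C^{-1})_{12}=-(C_{12}C_{33}-C_{13}C_{23})/\det C .$$

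Since $x_3$ is binary, conditional expectations given $x_3$ are affine in $x_3$. The law of total covariance therefore gives

$$C_{12}=\mathbb E\operatorname{Cov}(x_1,x_2\mid x_3)+C_{13}C_{23}/C_{33}.$$

The first term is nonnegative, because the conditional model is attractive. So $(C^{-1})_{12}\le0$, and likewise for the other pairs. □

Part (c) will follow from

**Lemma 10.** *A cycle of length at least four with positive couplings has a reversal on a set $Q$ of four nodes.*

*Proof.* Let $w$ have neighbors $u$ and $v$, let $y$ be any other node, and put $Q=\{w,u,v,y\}$. Given $(x_u,x_v)$, the variables $x_w$ and $x_y$ are independent. With $\sigma(t)=1/(1+e^{-t})$,

$$\mathbb E[x_w\mid x_u,x_v]=\sigma(-\eta_w+J_{wu}x_u+J_{wv}x_v),$$

$$\mathbb E[x_y\mid x_u,x_v]=\sigma(-\eta_y+h+J'x_u+J''x_v).$$

Here $h,J',J''$ arise from summing out the two paths from $y$ to $u$ and $v$, and they do not depend on $\eta_y$ or $\eta_w$. Both $J'$ and $J''$ are positive, since the transfer matrix of each edge has positive determinant.

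Write the two conditional expectations as multilinear polynomials in $x_u,x_v$, and let $A_w$ and $A_y$ be the coefficients of $x_ux_v$. The function $\sigma$ is strictly convex on $(-\infty,0]$ and strictly concave on $[0,\infty)$. Taking $\eta_w$ large and $\eta_y$ very negative therefore gives $A_w>0>A_y$.

Now take residuals after least-squares projection on the span of $1,x_u,x_v$. The residual $R$ of $x_ux_v$ is nonzero, since all four values of $(x_u,x_v)$ have positive probability. By conditional independence, the residuals of $x_w$ and $x_y$ have covariance $A_wA_y\,\mathbb ER^2<0$.

By the Schur complement formula, the $\{w,y\}$ block of the inverse covariance matrix on $Q$ is the inverse of the $2\times2$ covariance matrix of these two residuals. Its off-diagonal entry is thus positive, and lemma 9 applies. □

**Proof of part (c).** Take the two field vectors of lemma 10 on the cycle, and give every other node a common field tending to $+\infty$. The cycle has no chords, so its distribution converges to that of the cycle alone. The reversal therefore survives for a large finite field, and (6) applies. □

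## Appendix C: Proof of theorem 5

By lemma 10, the four-cycle with couplings $J$ has a reversal $\boldsymbol\theta,\boldsymbol\theta'\in\mathbb R^4$ at a node $w$. Write its margin as $3m$.

Let $Q$ be a unit square of the lattice, identified with this four-cycle. Let $\partial Q$ be the set of its at most eight outside neighbors. If all fields on $\partial Q$ exceed $R$, then $\boldsymbol x_{\partial Q}=\boldsymbol0$ with probability at least $1-8e^{4J-R}$, whatever the other fields are. On that event, $\boldsymbol x_Q$ has the distribution of the isolated four-cycle.

Hence there are $R$ and $\rho>0$, depending only on $J$, with the following property. If the fields on $\partial Q$ exceed $R$ and each field on $Q$ is within $\rho$ of its value in $\boldsymbol\theta$, then the marginals on $Q$ are within $m$ of those of the isolated cycle at $\boldsymbol\theta$. The same holds for $\boldsymbol\theta'$.

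Let $\mathcal A$ be the event that the fields on $\partial Q$ exceed $R$ and $|\eta_w-\theta_w|<\rho$. Let $\mathcal B,\mathcal B'\subset\mathbb R^3$ be the open cubes of radius $\rho$ around the restrictions of $\boldsymbol\theta,\boldsymbol\theta'$ to $Q\setminus\{w\}$. Put $e_Q=\sum_{i\in Q}|\alpha_i-p_i|$.

Fix all fields outside $Q\setminus\{w\}$ so that $\mathcal A$ holds. Any completion from $\mathcal B$ and any completion from $\mathcal B'$ form a reversal with margin $m$. By (6), their values of $e_Q$ sum to at least $m$. So $e_Q\ge m/2$ on all of $\mathcal B$ or on all of $\mathcal B'$. By independence,

$$\mathbb E\,e_Q\ \ge\ \frac m2\ \nu\big((R,\infty)\big)^8\ \nu\big((\theta_w-\rho,\theta_w+\rho)\big)\ \min\{\nu^3(\mathcal B),\nu^3(\mathcal B')\}.$$

The right side is positive and depends only on $J$ and $\nu$. A lattice with $n$ nodes and side at least two contains at least $n/9$ disjoint unit squares. Summing over them proves the theorem. □

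## Appendix D: Proof of theorem 7

Take the model on $\mathcal H_r$ from lemma 8 and fix a local scheme of radius $r$. Let $\mathcal T$ be the tree on the nodes $z$, $w_s$ and $b_{sl}$. Let $f_{\rm in}$ be the sum of the unary terms of $z$ and the $w_s$, and the pairwise terms of $\mathcal T$. No other term involves $z$ or any $w_s$.

Every node of $\mathcal T$ is at distance more than $r$ from all $u_{sl}$ and $y_s$. By property 1 of lemma 8, $f_{\rm in}$ is therefore the same function for all field vectors given by that lemma.

**Removing the signs.** Call an edge of $\mathcal T$ *negative* if its term is not submodular, in which case it is supermodular. Call a node of $\mathcal T$ *odd* if its path to $z$ contains an odd number of negative edges. At each odd node, replace the label $\alpha$ by $1-\alpha$ and the true marginal $p$ by $1-p$. This leaves all errors unchanged and makes every term of $f_{\rm in}$ submodular. We use these coordinates from now on.

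Let $N$ be the set of paths whose end $b_{sl}$ is odd, and take $\boldsymbol\eta,\boldsymbol\eta'$ from lemma 8. In the new coordinates,

$$p_{b_{sl}}(\boldsymbol\eta)\le\delta,\quad p_{b_{sl}}(\boldsymbol\eta')\ge1-\delta,\quad p_z(\boldsymbol\eta)\ge1-\delta,\quad p_z(\boldsymbol\eta')\le\delta. \tag{7}$$

For a vector $\boldsymbol\beta$ of labels of the $b_{sl}$, let $\boldsymbol\varphi(\boldsymbol\beta)$ be the least minimizer of $f_{\rm in}(\cdot,\boldsymbol\beta)$ over the labels of $z$ and the $w_s$. The exchange argument of lemma 2 shows that $\boldsymbol\varphi$ is nondecreasing. Let $\psi(\boldsymbol\beta)$ be its coordinate at $z$.

**Proof of part (a).** Suppose that the worst-case error is below $\frac12-\delta$. Take minimizers for $\boldsymbol\eta$ and $\boldsymbol\eta'$, with labels $\boldsymbol\beta$ and $\boldsymbol\beta'$ at the $b_{sl}$. They remain minimizers when the labels of $z$ and the $w_s$ are replaced by $\boldsymbol\varphi(\boldsymbol\beta)$ and $\boldsymbol\varphi(\boldsymbol\beta')$, respectively.

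By (7), we have $\boldsymbol\beta<\frac12<\boldsymbol\beta'$ in every coordinate, and $\psi(\boldsymbol\beta)>\frac12>\psi(\boldsymbol\beta')$. This contradicts the monotonicity of $\psi$. □

**Proof of part (b).** Let $\boldsymbol\tau$ be an optimal solution of LP-1 for $\boldsymbol\eta$. For a node $v$ of $\mathcal T$, let $q_v:(0,1)\to[0,1]$ be the quantile function of $\tau_v$. Write $\boldsymbol\beta(t)=(q_{b_{sl}}(t))_{s,l}$.

Among all couplings of two node distributions, the quantile coupling minimizes the expectation of a submodular term (Hoffman, 1963). To see this, note that up to unary terms such a term is a nonpositive combination of products $[\alpha\ge d][\alpha'\ge d']$. The quantile coupling maximizes the expectation of each product. Hence the part of the LP cost that comes from $f_{\rm in}$ is at least

$$\int_0^1f_{\rm in}\big((q_v(t))_{v\in\mathcal T}\big)\,dt\ \ge\ \int_0^1f_{\rm in}\big(\boldsymbol\varphi(\boldsymbol\beta(t)),\boldsymbol\beta(t)\big)\,dt .$$

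Replace $\boldsymbol\tau$ on the nodes and edges of $\mathcal T$ by the distribution of $(\boldsymbol\varphi(\boldsymbol\beta(t)),\boldsymbol\beta(t))$, with $t$ uniform. This keeps every $\tau_{b_{sl}}$, so the result is feasible, and by the last display it is optimal. Its prediction at $b_{sl}$ is the mean of $\beta_{sl}(t)$, and its prediction at $z$ is the mean of $\psi(\boldsymbol\beta(t))$. All of these functions of $t$ are nondecreasing and take values in $[0,1]$. Construct $\boldsymbol\beta'(t)$ in the same way for $\boldsymbol\eta'$.

A nondecreasing function from $(0,1)$ to $[0,1]$ with mean below $\frac14$ is below $\frac12$ at $t=\frac12$. One with mean above $\frac34$ is above $\frac12$ there. If the worst-case error were below $\frac14-\delta$, then (7) would give

$$\boldsymbol\beta(\tfrac12)<\tfrac12<\boldsymbol\beta'(\tfrac12)\qquad\text{and}\qquad\psi(\boldsymbol\beta(\tfrac12))>\tfrac12>\psi(\boldsymbol\beta'(\tfrac12)).$$

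This again contradicts the monotonicity of $\psi$. □

## References

Ben-Or, M. and Linial, N. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, 1985.

Fortuin, C. M., Kasteleyn, P. W., and Ginibre, J. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22:89–103, 1971.

Heinemann, U. and Globerson, A. What cannot be learned with Bethe approximations. In *UAI*, 2011.

Hoffman, A. J. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 1963.

Ishikawa, H. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10):1333–1336, 2003.

Karlin, S. and Rinott, Y. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, 52/53:419–438, 1983.

Koehler, F. Fast convergence of belief propagation to global optima: Beyond correlation decay. In *NeurIPS*, 2019.

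Kohli, P., Shekhovtsov, A., Rother, C., Kolmogorov, V., and Torr, P. On partial optimality in multi-label MRFs. In *ICML*, 2008.

Korč, F., Kolmogorov, V., and Lampert, C. H. Approximating marginals using discrete energy minimization. Technical Report IST-2012-0003, IST Austria, 2012.

Lauritzen, S., Uhler, C., and Zwiernik, P. Total positivity in exponential families with application to binary variables. *Annals of Statistics*, 49(3), 2021.

Loh, P.-L. and Wainwright, M. J. Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses. *Annals of Statistics*, 41(6), 2013.

Papandreou, G. and Yuille, A. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *ICCV*, 2011.

Pitkow, X., Ahmadian, Y., and Miller, K. D. Learning unbelievable marginal probabilities. arXiv:1106.0483, 2011.

Robertson, N. and Seymour, P. D. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1):92–114, 1986.

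Schlesinger, D. and Flach, B. Transforming an arbitrary minsum problem into a binary one. Technical Report TUD-FI06-01, Dresden University of Technology, 2006.

Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

Wainwright, M. J. and Jordan, M. I. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1:1–305, 2008.

Weller, A. and Jebara, T. Bethe bounds and approximating the global optimum. In *AISTATS*, 2013.

Weller, A. and Jebara, T. Approximating the Bethe partition function. In *UAI*, 2014.

Weller, A., Tang, K., Sontag, D., and Jebara, T. Understanding the Bethe approximation: When and how can it go wrong? In *UAI*, 2014.

Welling, M. and Teh, Y. W. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *UAI*, 2001.
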